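# A Short Proof of the Smooth Approximation Theorems for Additive Fuzzy Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—Landajo, Río and Pérez showed that two classes of additive fuzzy systems approximate every $C^r$ function on $\mathbb R^N$, together with its derivatives up to order $r$, uniformly on compact sets. One class has Gaussian membership functions. The other is generated by any nonconstant, compactly supported membership function of class $C^r$. This note obtains both theorems from one three-step argument that uses only basic calculus. The denominator of the system is prescribed in advance, up to a small perturbation, so that only the numerator has to be constructed. No theorem of Stone–Weierstrass type, and no other approximation theorem, is invoked.

*Index Terms*—Additive fuzzy systems, approximation of derivatives, elementary proof.

## I. INTRODUCTION

The use of fuzzy rule bases as general-purpose models rests on theorems which guarantee that they can approximate any continuous function on a compact set (e.g., [12], [8]). When the quantity of interest is an elasticity or a Lyapunov exponent, the derivatives of the model must be accurate as well.

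For neural networks, guarantees of this stronger kind were given by Hornik [4] and Li [7], among others. For fuzzy systems, the Gaussian case was studied by Kreinovich *et al.* [5] and by Ferrari-Trecate and Rovatti [2], and the B-spline case by Wang and Lu [13]. Landajo *et al.* [6] treated both Gaussians and arbitrary compactly supported membership functions of class $C^r$. Theirs is the only treatment known to us that covers both.

The two cases are handled separately in [6]. The Gaussian proof combines Nachbin's differentiable Stone–Weierstrass theorem [9], the algebra structure found in [12], and a five-step construction of nonzero directional derivatives. The compactly supported case is sketched in eight steps. There, numerator and denominator are both discretized from integrals, the convergence of their quotient is referred to standard lemmas, and a "safety net" of extra rules finally makes the system defined everywhere.

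Here the last of these steps comes first, and it takes over the role of the denominator. Fix any rules whose total firing strength $B$ is positive everywhere, and give them consequent zero. Further rules with very small weights hardly change the denominator. Their contribution to the numerator is nevertheless unrestricted, because large consequents can offset small weights. So, to approximate $f$ by a weighted average, it is enough to approximate $fB$ by a weighted sum. That is a linear problem, and one error identity solves it for both kinds of membership function.

The method for the linear problem, smoothing followed by discretization, is classical. It is used by Park and Sandberg [11], by Mao *et al.* [8] and in [6]; see also Baldi [1] for Gaussians. Neutralizing a normalization with a dominant term also has precedents: Giannou *et al.* [3] linearize the softmax function in this way, and Ni *et al.* [10] obtain a related transfer of uniform approximation to networks with layer normalization. The contribution of this note is to use that device to replace the two arguments of [6] with a single short and complete one.

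Section II fixes the notation and Section III states the theorems. Section IV gives three further uses of the argument, and Section V compares it with the earlier proofs. The Appendix contains the proofs.

## II. BASIC NOTIONS

Throughout, $N\ge1$ and $r\ge0$ are integers, $X=(x_1,\dots,x_N)\in\mathbb R^N$, and $D^\alpha$ is the partial derivative with multiindex $\alpha$. We write $C^r_0$ for the compactly supported functions of class $C^r$. Integrals are taken over $\mathbb R^N$ unless stated otherwise.

The space $E^r(\mathbb R^N)$ is $C^r(\mathbb R^N)$ with the topology of the seminorms

$$\rho_K(f)=\max_{|\alpha|\le r}\ \sup_{X\in K}|D^\alpha f(X)|,\qquad K\subset\mathbb R^N\ \text{compact}.$$

Thus a class is dense when, for every $f\in C^r(\mathbb R^N)$, compact $K$ and $\varepsilon>0$, it has a member $A$ with $\rho_K(A-f)<\varepsilon$.

Given $T:\mathbb R\to[0,1]$, a *rule* consists of a *consequent* $\beta_j\in\mathbb R$ and an *antecedent*

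$$\psi_j(X)=\prod_{i=1}^N a_{ij}\,T\!\left(\frac{x_i-\mu_{ij}}{\sigma_{ij}}\right),\qquad \mu_{ij}\in\mathbb R,\quad a_{ij},\sigma_{ij}>0 .$$

A family of rules with $\sum_j\psi_j>0$ on all of $\mathbb R^N$ defines an additive fuzzy system, in either *weighted sum* or *weighted average* form:

$$A=\sum_j\beta_j\psi_j\qquad\text{or}\qquad A=\frac{\sum_j\beta_j\psi_j}{\sum_j\psi_j}.$$

An infinite family will always be required to be *locally finite*, meaning that each compact set meets the supports of only finitely many $\psi_j$. This ensures that $A$ is of class $C^r$ whenever $T$ is. The requirement can only shrink the classes of [6], so it does not weaken the density statements.

## III. MAIN RESULTS

### A. Gaussian Membership Functions

**Theorem 1** ([6, Theorem 1]): Let $\mathcal A(G)$ be the class of systems with finitely many rules generated by $G(z)=\exp(-z^2/2)$. For every $r\ge0$, and in each of the two forms, $\mathcal A(G)$ is dense in $E^r(\mathbb R^N)$.

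*Proof:* See Appendix.

### B. Compactly Supported Membership Functions

**Theorem 2** ([6, Theorem 2]): Let $r\ge0$, and let $T\in C^r_0(\mathbb R)$ be nonconstant with values in $[0,1]$. Let $\mathcal A(T)$ be the class of systems given by locally finite sequences of rules generated by $T$, with $\sum_j\psi_j>0$ everywhere. In each of the two forms, $\mathcal A(T)$ is dense in $E^r(\mathbb R^N)$.

*Proof:* See Appendix.

### C. Other Dense Classes

Takagi–Sugeno systems and augmented linear models with $C^r$ components contain the above classes and inherit their density, as observed in [6]. The present proof also shows that the antecedents need not be products.

**Corollary:** Let $\varphi:\mathbb R^N\to[0,1]$ be of class $C^r$, with $0<\int\varphi<\infty$. Take as antecedents the functions $a\,\varphi((X-\mu)/\sigma)$, where $a,\sigma>0$ and $\mu\in\mathbb R^N$. The following hold in each of the two forms.

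1. If $\varphi$ is positive everywhere, the systems with finitely many rules are dense in $E^r(\mathbb R^N)$.
2. If $\varphi$ has compact support, the locally finite systems with $\sum_j\psi_j>0$ are dense in $E^r(\mathbb R^N)$.

*Proof:* See Appendix.

## IV. SOME APPLICATIONS

*Example 1) Generalized Bell Functions:* Let $T(z)=1/(1+z^{2b})$, with $b$ a positive integer. This function is neither Gaussian nor compactly supported. The first part of the Corollary applies to $\varphi(X)=\prod_iT(x_i)$ and gives density for every $r$.

*Example 2) Hyperellipsoidal Rules:* Let $M$ be an invertible matrix and $\varphi(X)=(\max\{0,1-|MX|^2\})^{r+1}$. By the second part of the Corollary, ellipsoids of one fixed shape and orientation suffice for approximation to order $r$.

*Example 3) Completing an Expert's Rule Base:* Let $P_0/B$ be a given weighted average system from the class of Theorem 1 or 2, and let $f\in C^r(\mathbb R^N)$. Apply steps 1 and 2 of the Appendix to $f-P_0/B$. They give a finite weighted sum $P$ with $\rho_K((P_0+P)/B-f)<\varepsilon$. Step 3 applies unchanged to the numerator $P_0+P$. Hence any accuracy on $K$ can be reached by appending finitely many rules, without altering those already present.

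## V. CONCLUDING REMARKS

For Theorem 1, the argument removes Nachbin's theorem, the algebra property and the analysis of directional derivatives. For Theorem 2, it shares the smoothing and discretization of the numerator with the sketch in [6]. However, the denominator is never discretized, its positivity holds from the outset, and the system needs no extension afterwards. The two theorems differ only in the choice of $B$.

This step-by-step comparison is with [6]. We have not examined the proofs in [2], [5] and [13], which concern particular membership functions.

Like the original proofs, this one gives no bound on the number of rules. It may also produce large consequents, so it is not proposed as a numerical method.

## APPENDIX

Everything follows from one proposition.

**Proposition A:** Let $\varphi\in C^r(\mathbb R^N)$ be nonnegative with $0<\int\varphi<\infty$, and let $B\in C^r(\mathbb R^N)$ be positive everywhere. Let $f\in C^r(\mathbb R^N)$, a compact set $K$ and $\varepsilon>0$ be given. Then there are real numbers $\beta_1,\dots,\beta_m$ and functions $\psi_j(X)=a\,\varphi((X-\mu_j)/\sigma)$, with $a,\sigma>0$ and $\mu_j\in\mathbb R^N$, such that

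$$\rho_K\!\left(\frac{\sum_{j=1}^m\beta_j\psi_j}{B}-f\right)<\varepsilon\tag{1}$$

and

$$\rho_K\!\left(\frac{\sum_{j=1}^m\beta_j\psi_j}{B+\sum_{j=1}^m\psi_j}-f\right)<\varepsilon.\tag{2}$$

*Proof:* Since the factor $a$ is free, we may assume $\int\varphi=1$. Put $\varphi_\sigma(X)=\sigma^{-N}\varphi(X/\sigma)$.

**1) The numerator.** Multiplying $fB$ by a smooth cutoff function, take $g\in C^r_0(\mathbb R^N)$ equal to $fB$ on a neighborhood of $K$. Let $S$ be a closed cube containing the support of $g$. For $0<h\le1$, let $[Y]$ be the point obtained by rounding each coordinate of $Y$ down to a multiple of $h$. Define

$$P(X)=\int g(Y)\,\varphi_\sigma(X-[Y])\,dY=\sum_{j=1}^m c_j\,\varphi_\sigma(X-\mu_j).$$

Here $\mu_1,\dots,\mu_m$ are the values of $[Y]$ on $S$, and $c_j$ is the integral of $g$ over $\mu_j+[0,h)^N$.

**2) Its error.** Let $|\alpha|\le r$. As $g$ has compact support, integration by parts and the substitution $Y=X-\sigma Z$ give

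$$\int g(Y)\,(D^\alpha\varphi_\sigma)(X-Y)\,dY=\int (D^\alpha g)(X-\sigma Z)\,\varphi(Z)\,dZ .$$

Differentiating the finite sum $P$ and using $\int\varphi=1$, we obtain

$$\begin{aligned}
D^\alpha(P-g)(X)={}&\int\big\{(D^\alpha g)(X-\sigma Z)-(D^\alpha g)(X)\big\}\,\varphi(Z)\,dZ\\
&+\int_S g(Y)\,\big\{(D^\alpha\varphi_\sigma)(X-[Y])-(D^\alpha\varphi_\sigma)(X-Y)\big\}\,dY .
\end{aligned}$$

The first integral does not involve $h$. Its absolute value is at most $\int\omega(\sigma|Z|)\,\varphi(Z)\,dZ$, where $\omega$ is the modulus of continuity of the bounded, uniformly continuous function $D^\alpha g$. By dominated convergence, this bound tends to zero as $\sigma\to0$.

For fixed $\sigma$, the second integral tends to zero as $h\to0$, uniformly for $X\in K$. Indeed, the points $X-[Y]$ and $X-Y$ are at most $h\sqrt N$ apart and stay in a fixed closed ball, on which $D^\alpha\varphi_\sigma$ is uniformly continuous.

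Choosing first $\sigma$ and then $h$ therefore makes $\rho_K(P-g)$ as small as we wish. Near $K$ we have $P/B-f=(P-g)/B$. By the Leibniz rule, the choice can thus be made so that

$$\rho_K(P/B-f)\le 2^r\rho_K(1/B)\,\rho_K(P-g)<\varepsilon .$$

**3) The denominator.** Keep $P$ fixed, and put

$$Q(X)=\sum_{j=1}^m\varphi_\sigma(X-\mu_j),\qquad A_t=\frac{P}{B+tQ}\quad(0\le t\le1).$$

Since $B+tQ\ge B>0$, the quotient rule shows that $D^\alpha A_t(X)$ is continuous in $(t,X)$ for $|\alpha|\le r$. It is therefore uniformly continuous on $[0,1]\times K$. By step 2, the strict inequality $\rho_K(A_t-f)<\varepsilon$ holds at $t=0$, so it also holds for some $t>0$. For that $t$, set

$$\psi_j(X)=t\,\varphi_\sigma(X-\mu_j),\qquad\beta_j=c_j/t .$$

Then $\sum_j\beta_j\psi_j=P$ and $\sum_j\psi_j=tQ$, which gives (1) and (2). Q.E.D.

**Proof of Theorem 1:** Apply Proposition A with $\varphi(X)=\prod_iG(x_i)$, so that each $\psi_j$ is a Gaussian antecedent. For weighted sums, use (1) with $B=1$. For weighted averages, use (2) with $B=\varphi$, regarded as one more rule with consequent zero. Q.E.D.

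**Proof of Theorem 2:** Let $\varphi(X)=\prod_iT(x_i)$. This function is nonnegative, belongs to $C^r_0(\mathbb R^N)$ and is not identically zero. It is therefore positive on some closed cube with edges of length $d>0$ parallel to the axes, and $0<\int\varphi<\infty$. The translates of that cube by $d\,\mathbb Z^N$ cover $\mathbb R^N$. Hence the locally finite sum

$$B(X)=\sum_{k\in\mathbb Z^N}\varphi(X-dk)$$

is positive everywhere and of class $C^r$. Regard its terms as rules with consequent zero. The quotient in (2) is then a weighted average system in $\mathcal A(T)$.

For weighted sums, use (1) with the constant $1$ in place of $B$, and append the same lattice rules with consequent zero. They leave the function unchanged and make the total firing strength positive everywhere. Q.E.D.

**Proof of the Corollary:** Repeat the proof of Theorem 1 for part 1, and that of Theorem 2 for part 2, with the given $\varphi$. Neither proof uses the product form of $\varphi$ except to identify the antecedents. Q.E.D.

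## REFERENCES

[1] P. Baldi, "Computing with arrays of bell-shaped and sigmoid functions," in *Advances in Neural Information Processing Systems 3*, 1990.

[2] G. Ferrari-Trecate and R. Rovatti, "Fuzzy systems with overlapping Gaussian concepts: Approximation properties in Sobolev norms," *Fuzzy Sets Syst.*, vol. 130, 2002.

[3] A. Giannou, S. Rajput, J.-Y. Sohn, K. Lee, J. D. Lee, and D. Papailiopoulos, "Looped transformers as programmable computers," in *Proc. 40th Int. Conf. Machine Learning*, 2023.

[4] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, vol. 4, pp. 251–257, 1991.

[5] V. Kreinovich, H. T. Nguyen, and Y. Yam, "Fuzzy systems are universal approximators for a smooth function and its derivatives," *Int. J. Intell. Syst.*, vol. 15, no. 6, pp. 565–574, 2000.

[6] M. Landajo, M. J. Río, and R. Pérez, "A note on smooth approximation capabilities of fuzzy systems," *IEEE Trans. Fuzzy Syst.*, vol. 9, no. 2, 2001.

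[7] X. Li, "On simultaneous approximations by radial basis function neural networks," *Appl. Math. Comput.*, vol. 95, pp. 75–89, 1998.

[8] Z.-H. Mao, Y.-D. Li, and X.-F. Zhang, "Approximation capability of fuzzy systems using translations and dilations of one fixed function as membership functions," *IEEE Trans. Fuzzy Syst.*, vol. 5, no. 3, pp. 468–473, 1997.

[9] L. Nachbin, "Sur les algèbres denses de fonctions différentiables sur une variété," *C. R. Acad. Sci. Paris*, vol. 228, pp. 1549–1551, 1949.

[10] Y. Ni, Y. Guo, J. Luo, W. Wu, and L. Huang, "Activation-adjacent layer normalization: Effects on approximation power," arXiv:2610.21527, 2026.

[11] J. Park and I. W. Sandberg, "Universal approximation using radial-basis-function networks," *Neural Comput.*, vol. 3, no. 2, pp. 246–257, 1991.

[12] L.-X. Wang and J. M. Mendel, "Fuzzy basis functions, universal approximation, and orthogonal least-squares learning," *IEEE Trans. Neural Networks*, vol. 3, no. 5, pp. 807–814, 1992.

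[13] S. Wang and H. Lu, "Fuzzy system and CMAC network with B-spline membership/basis functions are smooth approximators," *Soft Comput.*, vol. 7, 2003.
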